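# Stochastic Gradient Descent for Nonconvex Learning with Zero Variance: Sharp Step Size Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex losses, stochastic gradient descent (SGD) needs no step size decay when the gradient variance vanishes at the solution. We ask what this zero-variance condition is worth when the losses are $L$-smooth but nonconvex and the risk satisfies the Polyak–Łojasiewicz inequality with parameter $\mu$. We find three regimes. Below step sizes of order $\mu^2/L^3$, convergence is linear. Between the orders $\mu^2/L^3$ and $\mu/L^2$, the worst-case long-run error is as large as it is without the zero-variance condition. Above the order $\mu/L^2$, the risk can diverge exponentially with probability one, even if the data can be fitted exactly. The lower bounds hold for a linear model with three parameters and eleven examples. They imply that optimally tuned constant-step SGD depends on the *cube* of the condition number. We also find the sharp dependence of both thresholds on the negative curvature of the losses.

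## I. Introduction

With a constant step size, SGD normally fluctuates around a minimizer without reaching it. The classical exception occurs when every stochastic gradient vanishes at the minimizer. For $L$-smooth convex losses with a strongly convex risk, step sizes of order $1/L$ then give linear convergence [3].

Lei, Hu, Li and Tang [1] brought this zero-variance condition to kernel learning with nonconvex losses under the Polyak–Łojasiewicz (PL) inequality. Their Theorem 4(c) asserts linear convergence for every step size $\eta\le\mu/L^2$. The proof passes from "each loss is stationary at the solution" to "each loss is minimized at the solution". These properties coincide for convex losses but not for nonconvex ones. We ask whether SGD can tell them apart.

One might expect that it cannot, since zero variance does suffice for $\eta\le\mu/L^2$ when the risk is strongly convex and only the losses are nonconvex. We show that under the PL inequality the distinction costs exactly one more factor of the condition number $\kappa=L/\mu$. The cause is a transport effect. In a narrow helical valley, the sampling noise makes the iterates circulate, and the circulation carries them uphill faster than the gradient brings them down. Together with upper bounds based on the Moreau envelope, this determines the worst-case behavior of constant-step SGD up to numerical constants.

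## II. Problem Formulation and Main Results

We use the model of [1]. Examples $z_t=(x_t,y_t)$ are drawn independently from a distribution $\rho$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a kernel $K$, and let $\ell$ be a nonnegative loss. Put
$$f(\mathbf w,z)=\ell(\langle \mathbf w,K_x\rangle,y),\qquad \mathcal E(\mathbf w)=\mathbb E_z[f(\mathbf w,z)].$$
Write $\mathcal E^*=\inf\mathcal E$, and let $F=\mathcal E-\mathcal E^*$ be the excess risk. Given $\mathbf w_1$ and deterministic step sizes, SGD is
$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla f(\mathbf w_t,z_t).\tag{1}$$
Throughout, $0<\mu\le\lambda\le L$.

**Assumption 1.** For every $z$, the gradient of $f(\cdot,z)$ is $L$-Lipschitz and $f(\cdot,z)+\frac\lambda2\|\cdot\|^2$ is convex.

The second requirement is automatic for $\lambda=L$, which is the smooth setting of [1].

**Assumption 2.** The risk has a minimizer, and $2\mu F(\mathbf w)\le\|\nabla \mathcal E(\mathbf w)\|^2$ for all $\mathbf w$.

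**Assumption 3.** Every minimizer $\mathbf w^*$ of $\mathcal E$ satisfies $\mathbb E_z\|\nabla f(\mathbf w^*,z)\|^2=0$.

### A. Upper bounds

Part (a) below uses the zero-variance condition, while Part (b) does not.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\eta_t=\eta$.*

*(a) If Assumption 3 holds and $\eta\le\mu^2/(70L\lambda^2)$, then*
$$\mathbb E[F(\mathbf w_{t+1})]\le\frac{3L}{\lambda}\Big(1-\frac{2\eta\mu}7\Big)^tF(\mathbf w_1).\tag{2}$$

*(b) If $\eta\le\mu/(7L\lambda)$, then*
$$\frac1T\sum_{t=1}^T\mathbb E[F(\mathbf w_t)]\le\frac{7F(\mathbf w_1)}{2\eta\mu T}+\frac{7\eta L\lambda}{\mu}\mathcal E^*.$$

*(c) If $\eta\le\mu/(7L\lambda)$ and $\mathcal E^*=0$, then (2) holds.*

### B. Lower bounds

Our main result shows that both step size restrictions, and the error level in Part (b), are sharp even under Assumption 3.

**Theorem 2.** *There are numerical constants $c>0$ and $C_1\ge3$ with the following property. Suppose that*
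$$C_1\frac{\mu^2}{L\lambda^2}\le\eta\le\frac3L .$$
*Then there is a problem with the linear kernel on $\mathbb R^3$, eleven examples and a unique minimizer $\mathbf w^*$ that satisfies Assumptions 1–3. For every $\mathbf w_1\ne\mathbf w^*$ and all step sizes $\eta_t\in[\eta,2\eta]$, the following hold almost surely (a.s.) on this problem.*

*(a) The long-run error $\underline F:=\liminf_{T\to\infty}\frac1T\sum_{t=1}^TF(\mathbf w_t)$ is positive.*

*(b) If $\eta\le\mu/(L\lambda)$, then $\mathcal E^*>0$ and $\underline F\ge c\,\eta L\lambda\,\mathcal E^*/\mu$.*

*(c) If $\eta\ge C_1\mu/(L\lambda)$, then $\mathcal E^*=0$ and $\liminf_{t\to\infty}t^{-1}\log F(\mathbf w_t)\ge c\,\eta\mu$.*

For $\eta>3/L$, a single quadratic loss already causes divergence. Up to numerical constants, the worst case under Assumptions 1–3 is therefore as follows.

| Step size | Worst-case behavior |
|---|---|
| $\eta\lesssim\mu^2/(L\lambda^2)$ | linear convergence |
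| $\mu^2/(L\lambda^2)\lesssim\eta\lesssim\mu/(L\lambda)$ | long-run error of order $\eta L\lambda\mathcal E^*/\mu$ |
| $\eta\gtrsim\mu/(L\lambda)$ | a.s. exponential divergence |

**Remark 1.** Take $\lambda=L$, $\kappa\ge C_1$ and $\eta=\mu/L^2$, and translate the losses so that $\mathbf w_1=0$. Theorem 2(b) and Fatou's lemma then give a counterexample to [1, Theorem 4(c)]. In our example, $\mathbf w^*$ minimizes ten of the losses and is a local maximizer of the eleventh. The argument in [1] remains valid when $\mathbf w^*$ minimizes almost every loss.

The problem in Theorem 2 depends on $\eta$. The next result shows that tuning the step size to the problem does not help.

**Corollary 3.** *There is a numerical constant $C_2$ such that the following holds when $\lambda\ge C_2\mu$. There are a linear model in dimension $O(\log(\lambda/\mu))$ satisfying Assumptions 1–3 and a starting point such that, for every constant step size,*
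$$\limsup_{t\to\infty}\frac1t\log F(\mathbf w_t)\ge-C_2\frac{\mu^3}{L\lambda^2}\qquad\text{a.s.}$$
*The same holds for every convergent sequence of step sizes in $(0,1/L)$.*

Theorem 1(a) attains this exponent up to a constant. For $\lambda=L$, the optimal worst-case rate of constant-step SGD is thus $\exp(-\Theta(t/\kappa^3))$.

## III. Related Work and Discussions

Nonconvex losses with a $\mu$-strongly convex risk were studied in [4]. In that setting, zero variance gives
$$\mathbb E\|\mathbf w_{t+1}-\mathbf w^*\|^2\le(1-2\eta\mu+\eta^2L^2)\,\mathbb E\|\mathbf w_t-\mathbf w^*\|^2,$$
and hence the rate $\exp(-t/\kappa^2)$. Corollary 3 shows that the PL inequality cannot replace strong convexity here.

Under the PL inequality [2], the closest guarantees are those of [5]–[8]. When the losses share a minimizer, they give linear convergence for steps of order $\mu/L^2$. The distinction between common minimizers and common stationary points is discussed in [9]. For $\lambda=L$, Theorem 1 follows up to constants from these analyses and the quadratic growth of PL functions, which is used similarly in [10]. For $\lambda<L$, we obtain larger steps through the Moreau envelope argument of Davis and Drusvyatskiy [11]. Our main contribution is the lower bounds, which to our knowledge are new also for $\lambda=L$. The bound in [14] concerns exact gradients, and the tightness result in [15] concerns a recursion that majorizes the error of SGD.

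Liu et al. [12] observed that existing PL guarantees require short steps, and obtained steps of order $1/L$ under an additional aiming condition. Theorem 2(c) shows that some additional condition is needed even to keep the iterates bounded. Kassing and Kruse [13] showed that the local asymptotic rate near a $C^2$ minimum matches that of a quadratic. There is no conflict with our results: our risk has a Lipschitz gradient but is not $C^2$ at $\mathbf w^*$.

Rotation caused by anisotropic noise is known in physics as the Brownian gyrator [16], and its conversion into directed motion follows the idea of a Brownian motor [17]. Circulation of SGD is discussed in [18] and [19, Appendix F.2]. Our Lyapunov function is built by the perturbed test function method [20]. The additional work here is to realize the motion at every scale with losses of a linear model, while preserving a global PL inequality.

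## IV. Proofs

### A. Proof of Theorem 1

We use two standard facts. First, a nonnegative function $\phi$ with an $L$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2L\phi$ [1, Lemma 1].

Second, under Assumption 2, for each $\mathbf w$ there is a minimizer $\mathbf w^*$ with $\|\mathbf w-\mathbf w^*\|^2\le2F(\mathbf w)/\mu$ [2]. Indeed, along the gradient flow we have $-\frac{d}{dt}\sqrt F\ge\sqrt{\mu/2}\,\|\nabla F\|$. The flow therefore has length at most $\sqrt{2F(\mathbf w)/\mu}$ and converges to a minimizer.

*Proof of Theorem 1.* Define
$$V(\mathbf w)=\min_{\tilde{\mathbf w}}\big\{F(\tilde{\mathbf w})+\lambda\|\tilde{\mathbf w}-\mathbf w\|^2\big\}.$$
The function in braces is $\lambda$-strongly convex. Its minimizer $\hat{\mathbf w}$ satisfies
$$\nabla F(\hat{\mathbf w})=2\lambda(\mathbf w-\hat{\mathbf w}),\qquad e:=F(\mathbf w)-F(\hat{\mathbf w})\ge\tfrac{3\lambda}2\|\mathbf w-\hat{\mathbf w}\|^2.$$
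Assumption 2 gives $F(\hat{\mathbf w})\le4\lambda e/(3\mu)$, so $F(\mathbf w)\le7\lambda e/(3\mu)$. By Assumption 1,
$$\langle\nabla F(\mathbf w),\mathbf w-\hat{\mathbf w}\rangle\ge e-\tfrac\lambda2\|\mathbf w-\hat{\mathbf w}\|^2\ge\tfrac23e\ge\tfrac{2\mu}{7\lambda}F(\mathbf w).$$
Using $\hat{\mathbf w}_t$ as a candidate in the definition of $V(\mathbf w_{t+1})$, we obtain
$$\mathbb E_{z_t}[V(\mathbf w_{t+1})]\le V(\mathbf w_t)-\tfrac47\eta\mu F(\mathbf w_t)+\eta^2\lambda\,\mathbb E_z\|\nabla f(\mathbf w_t,z)\|^2.\tag{3}$$
Smoothness also gives $F(\mathbf w)\le F(\hat{\mathbf w})+(2\lambda+L/2)\|\mathbf w-\hat{\mathbf w}\|^2$, whence
$$0\le V\le F\le(3L/\lambda)V.\tag{4}$$

For Part (a), fix a minimizer $\mathbf w^*$. For almost every $z$, the function
$$\phi(\mathbf w)=f(\mathbf w,z)-f(\mathbf w^*,z)+\tfrac\lambda2\|\mathbf w-\mathbf w^*\|^2$$
is convex and stationary at $\mathbf w^*$. It is therefore nonnegative, and $\|\nabla\phi\|^2\le4L\phi$. Choosing $\mathbf w^*$ by the second fact, we get
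$$\mathbb E_z\|\nabla f(\mathbf w,z)\|^2\le8LF(\mathbf w)+(4L\lambda+2\lambda^2)\|\mathbf w-\mathbf w^*\|^2\le\frac{20L\lambda}\mu F(\mathbf w).$$
The right side of (3) is then at most $V(\mathbf w_t)-\frac27\eta\mu F(\mathbf w_t)$, and (4) yields (2).

For Parts (b) and (c), insert $\mathbb E_z\|\nabla f\|^2\le2L(F+\mathcal E^*)$ into (3) to get
$$\mathbb E_{z_t}[V(\mathbf w_{t+1})]\le V(\mathbf w_t)-\tfrac27\eta\mu F(\mathbf w_t)+2\eta^2L\lambda\mathcal E^*.$$
Summation proves (b), and (4) proves (c). ∎

### B. Construction of the learning problem

In Sections IV-B and IV-C, $\varepsilon$ is a sufficiently small numerical constant. The constants in $C$ and $O(\cdot)$ depend neither on $\varepsilon$ nor on any other parameter.

**Parameters.** Put $\sigma=\varepsilon^2/12$ and $a=\sigma\varepsilon^3/2$. Let $h,k,b>0$, to be chosen later, satisfy
$$h\le k,\qquad b\le\varepsilon^3,\qquad\tau:=2k/b^2\le\varepsilon^3.\tag{5}$$
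Define
$$p=\frac{2h}{b^2},\qquad\omega=\frac b{ak},\qquad\gamma=\tau a^2-\frac\sigma\omega=\frac\sigma\omega\Big(\frac{\varepsilon^3}b-1\Big).$$
These definitions imply
$$p\le\varepsilon^3,\quad k\le\varepsilon^6,\quad \frac1{a\omega}\le\varepsilon^6,\quad\frac1\omega\le\varepsilon^{11},\quad0\le\gamma\le\varepsilon^3,$$
$$pk=h\tau,\qquad pk^2a^2=\frac{2h}{\omega^2},\qquad h\gamma\omega\le apb\le\varepsilon^3\sqrt h.$$

**Losses.** Write $\mathbf w=(s,v)\in\mathbb R\times\mathbb R^2$ and $r=\|\mathbf w\|$. Let $n_1=(1,0)$, $n_2=(1,1)$ and
$$\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)=\operatorname{diag}(2,1),\qquad D=\sum_{j=1}^2n_jn_j^\top=\begin{pmatrix}2&1\\1&1\end{pmatrix}\succeq\tfrac13I.$$
Let $d(\theta)=(\cos\theta,\ \sin\theta-\cos\theta)$, and define the nonnegative periodic functions
$$\psi_0=\tfrac{\varepsilon^2}2\langle d,\Lambda d\rangle,\qquad\psi_{i,\pm}=1\pm\tfrac12\Lambda_id_i'\quad(i=1,2).$$
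To each $\psi$ associate $g(\xi)=\omega^{-2}\xi^2\psi(\omega\log|\xi|)$, with the same subscripts and with $g(0)=0$. Then
$$g'(\xi)=\frac\xi\omega\Big(\psi'+\frac{2\psi}\omega\Big)(\omega\log|\xi|),\tag{6}$$
and $g'$ is $\frac32$-Lipschitz. Finally, let $\beta(s)=1-s^2/2$ for $|s|\le1$ and $\beta(s)=(2-|s|)_+^2/2$ otherwise.

There are two kinds of examples.

- Four *rare* examples have probability $p/4$ each. For them, $\eta f(\mathbf w,z)=\frac k2(as\pm\langle n_j,v\rangle)^2$ with $j=1,2$.
- Seven *frequent* examples have probability $(1-p)/7$ each. For them, $\eta f(\mathbf w,z)$ equals $7h/(1-p)$ times one of
$$\tfrac12\Lambda_iv_i^2,\qquad g_{i,\pm}(s\pm\varepsilon v_i),\qquad g_0(s)+\gamma\beta(s)\qquad(i=1,2).$$

Each loss is a nonnegative function of one linear form in $\mathbf w$. It thus has the form $\ell(\langle\mathbf w,x\rangle,y)$, with the label selecting the function. Each loss is even, so its gradient vanishes at $0$. The rare losses are convex and $(3k/\eta)$-smooth, and the frequent losses are $(28h/\eta)$-smooth.

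Averaging gives $\mathcal E=\frac h\eta(\gamma+H+P)$, where $P(s)=\gamma(\beta(s)-1+s^2/2)$ and
$$H=\tfrac12\big\langle v,(\Lambda+\tfrac\tau2D)v\big\rangle+\frac{\sigma s^2}{2\omega}+g_0(s)+\sum_{i,\pm}g_{i,\pm}(s\pm\varepsilon v_i).$$
The function $P$ is convex, vanishes on $[-1,1]$, and satisfies $0\le P\le sP'\le\gamma s^2$. Hence $\mathbf w^*=0$ is the unique minimizer, and
$$\mathcal E^*=\frac{h\gamma}\eta,\qquad F=\frac h\eta(H+P)\ge\frac{h\sigma}{2\eta\omega}r^2.\tag{7}$$

**The gradient.** By (6), at every point,
$$|\partial_sH|\le C\frac{|s|+\varepsilon|v|}\omega,\qquad|\nabla_vH|\le C\Big(|v|+\frac r\omega\Big),\qquad\langle v,\nabla_vH\rangle\ge|v|^2-\frac{C\varepsilon|v|r}\omega.\tag{8}$$
For $s\ne0$, introduce
$$\theta=\omega\log|s|,\qquad u=\omega v/s,\qquad U=1+|u|,\qquad m=\Lambda(u-\varepsilon d(\theta)).$$
We put $|u|=\infty$ when $s=0$.

If $\varepsilon|u|\le3$, then (6) gives $\frac\omega sg'(s\pm\varepsilon v_i)=\psi'(\theta\pm\varepsilon u_i)+O(1/\omega)$. Since $d''=-d$, the trigonometric addition formulas yield
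$$\begin{aligned}\tfrac\omega s\partial_sH&=\sigma+\varepsilon^2\langle d',\Lambda d\rangle-\textstyle\sum_i\Lambda_id_i'\sin(\varepsilon u_i)+O(1/\omega),\\ \tfrac\omega s\partial_{v_i}H&=\Lambda_iu_i-\varepsilon\Lambda_id_i\cos(\varepsilon u_i)+O(\tau|u|+1/\omega).\end{aligned}$$
Consequently, for $\varepsilon|u|\le3$,
$$\tfrac\omega s\partial_sH=\sigma-\varepsilon\langle d',m\rangle+O(\varepsilon^3U^3),\qquad\tfrac\omega s\nabla_vH=m+O(\varepsilon^3U^3).\tag{9}$$
Thus the valley floor is approximately the helix $u=\varepsilon d(\theta)$, along which the rescaled slope is $\sigma$.

**Lemma 4.** *There is $c_0\in(0,1]$, depending only on $\varepsilon$, such that $\mathcal E$ satisfies the PL inequality with parameter $c_0h/(\eta\omega)$.*

*Proof.* Let $N=\|\nabla(H+P)\|$. If $|u|\ge1$, then (8) gives $N\ge|v|/2$, and $|s|/\omega\le|v|$. If $|u|<1$, then $|v|\le|s|/\omega$, while (9) and $P'/s\ge0$ give
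$$\frac{2\omega N}{|s|}\ge\frac\omega s\big(\partial_s(H+P)+\varepsilon\langle d',\nabla_vH\rangle\big)\ge\sigma-C\varepsilon^3\ge\frac\sigma2.$$
In both cases, $|v|+|s|/\omega\le C\varepsilon^{-2}N$. Moreover, $H\le C(|v|^2+s^2/\omega)$ and $P\le|s||P'|\le|s|(N+Cr/\omega)$. Therefore $H+P\le C\varepsilon^{-4}\omega N^2$, and the claim follows from (7). ∎

### C. Proof of Theorem 2

Consider one step from a fixed $\mathbf w\ne0$ with step size $\nu\eta$, where $\nu\in[1,2]$. We write $\Delta$ for the increment of a quantity and $\mathbb E$ for the expectation over this step. Thus $\mathbb E\Delta\mathbf w=-\nu h\nabla(H+P)$. The two kinds of steps satisfy
$$\begin{aligned}&\text{frequent:}&&|\Delta s|\le C\varepsilon^3\sqrt h\,r/\omega,\qquad|\Delta v|\le Ch(|v|+r/\omega),\\&\text{rare:}&&\Delta\mathbf w=-\nu k\,(as\pm\langle n_j,v\rangle)\,(a,\pm n_j).\end{aligned}\tag{10}$$
It follows that
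$$\|\Delta\mathbf w\|\le C\varepsilon^3(|v|+|s|/\omega),\tag{11}$$
$$\frac{h|v|^2}{3\omega^2}\le\mathbb E(\Delta s)^2\le\frac{Chr^2}{\omega^2},\qquad\mathbb E|\Delta v|^2\le Ch\Big(\varepsilon^6|v|^2+\frac{r^2}{\omega^2}\Big).\tag{12}$$
The lower bound holds because the rare steps contribute at least $h\langle v,Dv\rangle/\omega^2$. By (11), the iterates never reach $0$, and $|\Delta\log r|\le C\varepsilon^3$.

We first show that the direction of $\mathbf w$ is driven toward the $s$-axis, even from the plane $s=0$. Put
$$q=|v|^2/r^2,\qquad\bar q=1-q,\qquad\Gamma=\omega^4q^2\bar q+\omega^2q,\qquad J=\varepsilon^{5/2}\omega^4q^2.$$

**Lemma 5.** *For every $\mathbf w\ne0$, we have $\mathbb E\Delta J\le\varepsilon^{5/2}h\,(C-\Gamma/4)$.*

*Proof.* All estimates used here are homogeneous in $\mathbf w$, so we normalize $r=1$. Then $\Delta q=(Z_1+Z_2)/\|\mathbf w+\Delta\mathbf w\|^2$, where
$$Z_1=2s^2\langle v,\Delta v\rangle-2|v|^2s\Delta s,\qquad Z_2=s^2|\Delta v|^2-|v|^2(\Delta s)^2.$$
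Let $M=s^2|\Delta v|^2+|v|^2(\Delta s)^2$ and $\Xi=q\bar q+\omega^{-2}$. We have $Z_1^2\le8q\bar qM$ and $|Z_2|\le M$. By (11) and (12),
$$M\le C\varepsilon^6(q+\omega^{-2}),\qquad\mathbb EM\le Ch(\varepsilon^6q\bar q+\omega^{-2}),\qquad\mathbb E\|\Delta\mathbf w\|^2\le C\varepsilon^6h.$$
The Cauchy–Schwarz inequality for the $Z_1$ term and (11) for the $Z_2$ term give
$$|\mathbb E\Delta q-\mathbb EZ_1-\mathbb EZ_2|\le C\,\mathbb E\big[(|Z_1|+|Z_2|)\|\Delta\mathbf w\|\big]\le C\varepsilon^3h\Xi.$$
By (8), $sP'\le\gamma s^2$ and $|s||v|/\omega\le\Xi$, we have $\mathbb EZ_1\le-2hq\bar q+C\varepsilon h\Xi$. By (12) and $q^2\ge1-2\bar q$,
$$\mathbb EZ_2\le Ch\big(\varepsilon^6q\bar q+\bar q/\omega^2\big)-h/(3\omega^2).$$
Adding these estimates gives
$$\mathbb E\Delta q\le h\Big(-q\bar q-\frac1{4\omega^2}+\frac{C\bar q}{\omega^2}\Big).$$
The second moment satisfies
$$\begin{aligned}\mathbb E(\Delta q)^2\le C\,\mathbb E[(q\bar q+M)M]&\le Ch(q\bar q+\varepsilon^6q+\omega^{-2})(\varepsilon^6q\bar q+\omega^{-2})\\&\le Ch\omega^{-4}(\varepsilon^6\Gamma+\omega^2q\bar q+1).\end{aligned}$$
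Since $\Delta(q^2)=2q\Delta q+(\Delta q)^2$ and $\omega^2q\bar q\le\sqrt\Gamma$, we conclude that
$$\omega^4\,\mathbb E\Delta(q^2)\le h\big(-\Gamma/2+C\varepsilon^6\Gamma+C\sqrt\Gamma+C\big)\le h(C-\Gamma/4).\qquad∎$$

We next show that the iterates move outward near the axis. Define the symmetric matrix $Q(\theta)$ by
$$Q_{ij}=\frac{\Lambda_id_i'd_j''+\Lambda_jd_j'd_i''}{2(\Lambda_i+\Lambda_j)}.$$
Explicitly,
$$Q_{11}=\frac{\sin\theta\cos\theta}2,\quad Q_{22}=\frac{\cos^2\theta-\sin^2\theta}2,\quad Q_{12}=\frac{2\sin^2\theta-\cos^2\theta-3\sin\theta\cos\theta}6.$$
For all $\theta$ and $u$,
$$2\langle Qu,\Lambda u\rangle=\langle d'',u\rangle\langle d',\Lambda u\rangle,\qquad\operatorname{tr}(DQ)=2Q_{11}+2Q_{12}+Q_{22}=\tfrac16.\tag{13}$$
This positive trace is the source of the uphill motion.

Fix a smooth function $\zeta$ equal to $1$ on $[0,3/2]$ and to $0$ on $[2,\infty)$. Define
$$B=\zeta(\varepsilon|u|)\big(\varepsilon\langle d'(\theta),u\rangle+\varepsilon^2\langle u,Q(\theta)u\rangle\big),\qquad A=\omega\log r+B,$$
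with $B=0$ when $s=0$. Note that $B$ is a fixed smooth function of $(\theta,\varepsilon u)$, bounded together with all its derivatives.

**Lemma 6.** *Let $\mathbf w\ne0$, and suppose that $|s|\le1$ or $\gamma=0$. Then*
$$|\mathbb E\Delta A|\le Ch(1+\Gamma/\omega),\qquad\mathbb E(\Delta A)^2\le Ch(1+\Gamma),\tag{14}$$
$$\mathbb E\Delta(A-J)\ge\varepsilon^3h.\tag{15}$$

*Proof.* The hypothesis gives $P'(s)=0$.

*Step 1: proof of (14) for $\varepsilon|u|>3$.* Here (11) gives $\|\Delta\mathbf w\|\le C\varepsilon^3|v|$. Thus $\varepsilon\omega|v|>2|s|$ also holds after the step, and $B$ vanishes at both points. We have
$$\Delta\log r=\langle\mathbf w,\Delta\mathbf w\rangle/r^2+O(\|\Delta\mathbf w\|^2/r^2).$$
By (8) and (12), $|\mathbb E\Delta A|\le Ch(1+\omega q)$ and $\mathbb E(\Delta A)^2\le Ch(1+\omega^2q)$. These imply (14).

*Step 2: proof of (14) for $\varepsilon|u|\le3$.* Put $\delta_0=\omega\Delta s/s$ and $\delta=\omega\Delta v/s$. By (10), a frequent step has $|\delta_0|\le C\varepsilon^3\sqrt h$ and $|\delta|\le Ch/\varepsilon$. A rare step has
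$$(\delta_0,\delta)=-\nu b\,(1+O(\varepsilon^5))\,(a,\pm n_j).$$
Using $pb^2=2h$, we get
$$|\delta_0|+|\delta|\le C\varepsilon^3,\qquad\mathbb E\delta_0^2\le C\varepsilon^6h,\qquad\mathbb E\,\delta\delta^\top=\nu^2hD+O(\varepsilon^4h).$$
In particular, $\mathbb E[|\delta_0||\delta|]\le C\varepsilon^3h$. Also, (8) gives $|\mathbb E\delta_0|\le Ch$ and $|\mathbb E\delta|\le ChU$.

The new coordinates are $\theta+\omega\log(1+\delta_0/\omega)$ and $(u+\delta)/(1+\delta_0/\omega)$. Therefore
$$\Delta\theta=\delta_0+O(\delta_0^2/\omega),\qquad\Delta u=\delta-u\delta_0/\omega+O\big((\delta_0^2+|\delta|^2)/\omega\big).$$
Since $|u|/\omega\le\varepsilon^3$, the first and second moments of $(\Delta\theta,\Delta u)$ agree with those of $(\delta_0,\delta)$ up to $O(\varepsilon^3h)$.

In these coordinates, $A=\theta+\frac\omega2\log(1+|u|^2/\omega^2)+B$. Its derivatives of orders one to three are bounded by $C$. Hence $\mathbb E(\Delta A)^2\le Ch$, and the expected third-order Taylor remainder is $O(\varepsilon^3h)$. The logarithmic term contributes $O(hU^2/\omega)=O(\varepsilon^3h)$ to the first two orders. It follows that
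$$\mathbb E\Delta A=(1+\partial_\theta B)\,\mathbb E\delta_0+\langle\nabla_uB,\mathbb E\delta\rangle+\frac{\nu^2h}2\operatorname{tr}(D\nabla_u^2B)+O(\varepsilon^3h).\tag{16}$$
Since $|\nabla_uB|\le C\varepsilon$, this is $O(h)$, which proves (14).

*Step 3: proof of (15) for $\varepsilon|u|\le1$.* In this region,
$$\partial_\theta B=\varepsilon\langle d'',u\rangle+O(\varepsilon^2U^2),\qquad\nabla_uB=\varepsilon d'+2\varepsilon^2Qu,\qquad\nabla_u^2B=2\varepsilon^2Q.$$
Insert these and (9) into (16). The two terms $\varepsilon\langle d',m\rangle$ cancel, leaving
$$\frac{\mathbb E\Delta A}{\nu h}=-\sigma+\varepsilon^2\big(\langle d'',u\rangle\langle d',\Lambda u\rangle-2\langle Qu,\Lambda u\rangle\big)+\nu\varepsilon^2\operatorname{tr}(DQ)+O(\varepsilon^3U^3).$$
By (13) and $\sigma=\varepsilon^2/12$, we obtain $\mathbb E\Delta A\ge h(\sigma-C\varepsilon^3U^3)$. Here $\Gamma\ge|u|^4/8$, so $U^3\le C(1+\Gamma)$. Lemma 5 now gives
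$$\mathbb E\Delta(A-J)\ge h\Big(\frac{\varepsilon^2}{12}-C\varepsilon^{5/2}+\Big(\frac{\varepsilon^{5/2}}4-C\varepsilon^3\Big)\Gamma\Big)\ge\varepsilon^3h.$$

*Step 4: proof of (15) for $\varepsilon|u|>1$.* Here $\omega^2q\ge\varepsilon^{-2}/2$. If $q\le1/2$, then $\Gamma\ge\varepsilon^{-4}/8$. If $q>1/2$, then $\Gamma\ge\omega^2/2\ge\varepsilon^{-4}/8$. By (14) and Lemma 5,
$$\mathbb E\Delta(A-J)\ge h\big(\varepsilon^{5/2}\Gamma/4-C\Gamma/\omega-C\big)\ge\varepsilon^3h.\qquad∎$$

*Proof of Theorem 2.* We first choose the parameters. Put $c_1=\varepsilon^9/6$ and $c_2=c_0c_1^2a$, and take
$$h=c_1\eta\lambda,\qquad k=c_1\eta L,\qquad b=\min\Big\{\varepsilon^3,\frac{c_2\eta L\lambda}\mu\Big\},\qquad C_1=\max\Big\{3,\frac{2c_1}{c_2^2\varepsilon^3},\frac{\varepsilon^3}{c_2}\Big\}.$$
The two bounds on $\eta$ give
$$\tau=\max\Big\{\frac{2c_1\eta L}{\varepsilon^6},\ \frac{2c_1\mu^2}{c_2^2\eta L\lambda^2}\Big\}\le\varepsilon^3,$$
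so (5) holds. Assumption 1 holds because $3k/\eta\le L$ and $28h/\eta\le\lambda$. Assumption 2 follows from Lemma 4, because
$$\frac{c_0h}{\eta\omega}=\frac{c_2\eta L\lambda}b\ge\mu.\tag{17}$$
Assumption 3 was checked in Section IV-B.

We use the following consequence of Azuma's inequality and the Borel–Cantelli lemma. An adapted process with bounded increments a.s. differs from the sum of its first $T$ conditional expected increments by $o(T)$.

For Part (a), fix a smooth function $\chi\ge0$ with $|\chi'|\le1$, $\chi'=-1$ on $(-\infty,-2]$ and $\chi=0$ on $[-1,\infty)$. The function
$$Y=\omega\,\chi(A/\omega)+J$$
is nonnegative and has bounded increments along (1). Recall that $A/\omega=\log r+O(1/\omega)$ and $|\Delta\log r|\le C\varepsilon^3$. There are three cases.

- If $r\le e^{-3}$, then $\Delta Y=-\Delta(A-J)$, so $\mathbb E\Delta Y\le-\varepsilon^3h$ by (15).
- If $r\ge1$, then $\Delta Y=\Delta J$, so $\mathbb E\Delta Y\le Ch$ by Lemma 5.
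- If $e^{-3}<r<1$, then Taylor's formula, (14) and Lemma 5 give
$$\mathbb E\Delta Y\le|\mathbb E\Delta A|+\frac C\omega\mathbb E(\Delta A)^2+\mathbb E\Delta J\le h\Big(C+\frac{C\Gamma}\omega-\frac{\varepsilon^{5/2}\Gamma}4\Big)\le Ch.$$

Let $N_T$ be the number of $t\le T$ with $\|\mathbf w_t\|>e^{-3}$. Almost surely,
$$0\le Y(\mathbf w_{T+1})\le ChN_T-\varepsilon^3h(T-N_T)+o(T).$$
Hence $\liminf_TN_T/T\ge\varepsilon^3/(C+\varepsilon^3)$. By (7),
$$\underline F\ge c_3\frac{h\sigma}{\eta\omega}>0,\tag{18}$$
where $c_3$ depends only on $\varepsilon$. This proves Part (a).

In Part (b), we have $b=c_2\eta L\lambda/\mu<\varepsilon^3$. Thus $\gamma>0$ and
$$0<\mathcal E^*\le\frac{h\sigma}{\eta\omega}\cdot\frac{\varepsilon^3}b.$$
With (18), this gives $\underline F\ge c_3b\,\mathcal E^*=c_2c_3\,\eta L\lambda\,\mathcal E^*/\mu$.

In Part (c), we have $b=\varepsilon^3$, so $\gamma=0$ and $\mathcal E^*=0$. Now (15) holds at every $\mathbf w\ne0$. Since $B$ and $J$ are bounded, a.s.
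$$\liminf_{t\to\infty}\frac1t\log\|\mathbf w_t\|\ge\frac{\varepsilon^3h}\omega\ge\varepsilon^3\eta\mu,$$
where the last step uses (17). The conclusion follows from (7). ∎

### D. Proof of Corollary 3

For $j\ge0$, put
$$\pi_j=\tfrac1{12}(2/3)^{j/2},\qquad\mu_j=\mu/\pi_j,\qquad\bar\eta_j=\frac{C_1\mu_j^2}{L\lambda^2}=(3/2)^j\bar\eta_0.$$
Then $\sum_j\pi_j\le1/2$. Take $C_2$ large enough that $\bar\eta_0\le1/L$ and $16\mu\le L$. There are $O(\log(\lambda/\mu))$ indices with $\bar\eta_j\le3/L$, and each of them has $\mu_j\le\lambda$.

For each such index, place the problem of Theorem 2 with parameters $(\mu_j,\lambda,L,\bar\eta_j)$ on its own block of three coordinates. Sample from this block with probability $\pi_j$. Add a coordinate $\xi_1$ with loss $2\mu\xi_1^2$, sampled with probability $1/4$. Add a coordinate $\xi_2$ with loss $L\xi_2^2/2$, sampled with the remaining probability, which is at least $1/4$.

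The risk is a sum of functions of disjoint variables, each satisfying the PL inequality with parameter $\mu$. Hence Assumptions 1–3 hold. Start with every coordinate nonzero, and let $\eta=\lim_t\eta_t$.

If $\eta\le2\bar\eta_0$, each step multiplies $\xi_1$ by $1$ or by $1-4\mu\eta_t>0$. Therefore
$$\liminf_{t\to\infty} t^{-1}\log F(\mathbf w_t)\ge2\log(1-8\mu\bar\eta_0)\ge-32\mu\bar\eta_0,$$
which is the claim once $C_2\ge32\cdot144\,C_1$.

If $2\bar\eta_0<\eta\le2/L$, choose $j$ with $\bar\eta_j<\eta\le\frac32\bar\eta_j$. From some time on, $\eta_t\in[\bar\eta_j,2\bar\eta_j]$. Block $j$ is nonzero at that time. For constant steps this is immediate, and a step with $\eta_t<1/L$ moves the block by less than its norm.

Now condition on the sequence of selected blocks. Block $j$ performs SGD on its own problem along a set of times that a.s. has density $\pi_j$. By Theorem 2(a), $F(\mathbf w_t)$ a.s. does not tend to zero, so the upper limit in the corollary is nonnegative.

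If $\eta>2/L$, the step size is constant and $|\xi_2|$ never decreases. The upper limit is again nonnegative. ∎

## V. Conclusion

Under the PL inequality, zero variance guarantees linear convergence of SGD only up to step sizes of order $\mu^2/(L\lambda^2)$. Beyond that order it does not improve the worst-case long-run error, and beyond the order $\mu/(L\lambda)$ even a perfect fit does not prevent divergence. We have not optimized the numerical constants, so the construction requires a very large ratio $\lambda/\mu$. We leave open whether two parameters suffice, and whether oscillating or adaptive step sizes can avoid the cubic dependence on the condition number.

## References

[1] Y. Lei, T. Hu, G. Li and K. Tang, "Stochastic gradient descent for nonconvex learning without bounded gradient assumptions," *IEEE Trans. Neural Netw. Learn. Syst.*, doi:10.1109/TNNLS.2019.2952219. Statements are cited from the arXiv version.

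[2] H. Karimi, J. Nutini and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.

[3] D. Needell, N. Srebro and R. Ward, "Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm," *Math. Program.*, vol. 155, 2016.

[4] L. M. Nguyen et al., "SGD and Hogwild! Convergence without the bounded gradients assumption," *ICML*, 2018.

[5] R. Bassily, M. Belkin and S. Ma, "On exponential convergence of SGD in non-convex over-parametrized learning," arXiv:1811.02564.

[6] S. Vaswani, F. Bach and M. Schmidt, "Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron," *AISTATS*, 2019.

[7] R. M. Gower, O. Sebbouh and N. Loizou, "SGD for structured nonconvex functions: Learning rates, minibatching and interpolation," arXiv:2006.10311.

[8] A. Khaled and P. Richtárik, "Better theory for SGD in the nonconvex world," arXiv:2002.03329.

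[9] A. Mishkin, *Interpolation, Growth Conditions, and Stochastic Gradient Descent*, M.Sc. thesis, University of British Columbia, 2020.

[10] A. Fazla, E. C. Kaya, A. Upadhyay and A. Hashemi, "Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance," arXiv:2604.16620.

[11] D. Davis and D. Drusvyatskiy, "Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions," arXiv:1802.02988.

[12] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis and Y.-A. Ma, "Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems," arXiv:2306.02601.

[13] S. Kassing and T. Kruse, "Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: A geometric approach," arXiv:2605.14663.

[14] P. Yue, C. Fang and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," *COLT*, 2023.

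[15] I. Fatkhullin, J. Etesami, N. He and N. Kiyavash, "Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality," arXiv:2210.01748.

[16] R. Filliger and P. Reimann, "Brownian gyrator: A minimal heat engine on the nanoscale," *Phys. Rev. Lett.*, vol. 99, 230602, 2007.

[17] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[18] P. Chaudhari and S. Soatto, "Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks," *ICLR*, 2018.

[19] A. Damian, T. Ma and J. D. Lee, "Label noise SGD provably prefers flat global minimizers," arXiv:2106.06530.

[20] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.
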